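\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\lap}{\mbox{LAP}}
\newcommand{\qap}{\mbox{QAP}}

\begin{document}
\sloppy
\title{{\bf Short proofs for linearizable cases of the QAP}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\c{C}ela, Deineko and Woeginger determined the instances of the feedback arc set problem and of the
traveling salesman problem that are linearizable when written as quadratic assignment problems (QAPs).
We give short, self-contained proofs of both theorems.
The first proof exchanges two vertices, and the second computes one average.
As a by-product, the same average characterizes all linearizable QAPs in Koopmans-Beckmann form.
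\end{abstract}

\section{Introduction}
An instance of the \emph{Quadratic Assignment Problem} (QAP) in Koopmans-Beckmann form is a pair of
real $n\times n$ matrices $A=(a_{ij})$ and $B=(b_{ij})$.
An instance of the \emph{Linear Assignment Problem} (LAP) is one such matrix $C=(c_{ij})$.
In these problems a permutation $\pi\in S_n$ has the respective costs
\begin{equation}
\label{eq:qap}
\qap(A,B,\pi) ~=~ \sum_{i=1}^n\sum_{j=1}^n a_{\pi(i)\pi(j)}\,b_{ij},
\qquad
\lap(C,\pi) ~=~ \sum_{i=1}^n c_{i\pi(i)}.
\end{equation}
Minimizing the first cost is NP-hard, while the second can be minimized in polynomial time;
see Burkard, Dell'Amico \& Martello \cite{BDM} for background.
Following Bookhold \cite{Bo}, we say that $C$ is a \emph{linearization} of the QAP instance if the two
costs agree on all of $S_n$.
An instance that has a linearization is \emph{linearizable}.

Punnen \& Kabadi \cite{PK} showed how to test linearizability in $O(n^2)$ time, and they
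characterized the linearizable instances with symmetric $A$ and $B$.
\c{C}ela, Deineko \& Woeginger \cite{CDW} then settled two asymmetric families, which come from the
feedback arc set problem (FAS) and the traveling salesman problem (TSP).
Among later results, Waddell \& Adams \cite{WA} give a polyhedral criterion for linearizability.
Elorza, Hernando \& Lozano \cite{EHL1,EHL2} study both objective functions by Fourier analysis on
$S_n$, and they split the FAS objective into a polynomially solvable and an NP-hard component.

\paragraph{Results of this paper.}
We reprove the two main theorems of \cite{CDW}, for every $n$ and for arbitrary real weights.
The matrix classes are defined in Section~\ref{sec:matrix}.
\begin{itemize}
\item
The linearizable FAS instances are those given by balanced 3-cycle matrices.
\item
The linearizable TSP instances are those given by weak sum matrices.
\end{itemize}

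For the FAS, the sufficiency proof in \cite{CDW} decomposes the matrix by repeatedly peeling off
directed cuts, and then linearizes the pieces.
The necessity proof shows that linearizability passes to principal submatrices, and then tabulates
six permutations.
We replace each of these arguments by a single equation, namely (\ref{eq:fas.if}) and
(\ref{eq:fas.onlyif}).
The only preparation is Observation~\ref{ob:potential}.

For the TSP, the proof in \cite{CDW} averages over cyclic shifts to see that all tours have the same
length.
The structure of the matrix is then supplied by a theorem of Gabovich \cite{Ga} and Berenguer
\cite{Be}, for which Gilmore, Lawler \& Shmoys \cite{GLS} have a linear algebra proof.
We average over the tours through one arc instead.
This gives the structure of the matrix directly, and the theorem of Gabovich and Berenguer becomes a
consequence.
Applied to arbitrary $A$ and $B$, the same average yields the complete characterization asked for at
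the end of \cite{CDW}.

Our tools are classical.
Observation~\ref{ob:potential} is the standard description of skew-symmetric matrices with zero
triangle sums; see for instance Jiang, Lim, Yao \& Ye \cite{JLYY}.
Exchanges of adjacent items are familiar from scheduling (Smith \cite{Sm}), and average tour lengths
through a fixed arc are used by Gutin \& Yeo \cite{GY}.
None of the proofs below relies on a cited result.

\paragraph{Organization of the paper.}
Section~\ref{sec:matrix} introduces the two matrix classes, and Section~\ref{sec:lin} contains a lemma
on averages.
The FAS is treated in Section~\ref{sec:fas}, which does not need that lemma, and the TSP in
Section~\ref{sec:tsp}.
Section~\ref{sec:general} is a supplement on arbitrary instances, and Section~\ref{sec:conclusion}
has some closing remarks.

\section{The two matrix classes}
\label{sec:matrix}
We call $A$ a \emph{weak sum matrix} if there are reals $\alpha_i$ and $\beta_j$ with
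$a_{ij}=\alpha_i+\beta_j$ for all $i\ne j$.
These matrices form a linear space that is closed under transposition.
For $n\le2$ this space contains every matrix.

We call $A$ a \emph{balanced 3-cycle matrix} if
\begin{equation}
\label{eq:b3c}
a_{ij}+a_{jk}+a_{ki} ~=~ a_{ji}+a_{kj}+a_{ik} \mbox{\qquad for all $i,j,k$.}
\end{equation}

\begin{observation}
\label{ob:potential}
(Folklore)~
Matrix $A$ satisfies (\ref{eq:b3c}) if and only if there are reals $\gamma_1,\ldots,\gamma_n$ with
\begin{equation}
\label{eq:potential}
a_{ij}-a_{ji} ~=~ \gamma_i-\gamma_j \mbox{\qquad for all $i,j$.}
\end{equation}
\end{observation}
\proof
Adding (\ref{eq:potential}) over the pairs $(i,j)$, $(j,k)$, $(k,i)$ gives (\ref{eq:b3c}).
Conversely, the case $k=1$ of (\ref{eq:b3c}) is (\ref{eq:potential}) with $\gamma_i=a_{i1}-a_{1i}$.
\qed

\section{Averages of linearizable QAPs}
\label{sec:lin}
We view a permutation $\pi$ as a list that has vertex $\pi(i)$ in position $i$.
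Let $n\ge3$, and fix two positions $p\ne q$.
For vertices $u\ne v$, let $m_{uv}$ be the average of $\qap(A,B,\pi)$ over all $\pi$ with $\pi(p)=u$
and $\pi(q)=v$.
With $m_{uu}=0$, this defines the \emph{average matrix} $M=(m_{uv})$ for $p$ and $q$.

\begin{lemma}
\label{le:average}
Every average matrix of a linearizable QAP is a weak sum matrix.
\end{lemma}
\proof
Let $C$ be a linearization, and put $t_w=\frac1{n-2}\sum_{i\ne p,q}c_{iw}$.
A vertex $w\ne u,v$ occupies each of the $n-2$ free positions equally often.
Hence
\[
m_{uv} ~=~ c_{pu}+c_{qv}+\sum_{w\ne u,v}t_w ~=~ (c_{pu}-t_u)+(c_{qv}-t_v)+\sum_{w=1}^n t_w,
\]
which is a function of $u$ plus a function of $v$.
\qed

\section{The feedback arc set QAP}
\label{sec:fas}
In the weighted FAS, the arc from $u$ to $v$ has weight $a_{uv}$, and a list of the vertices is
charged for every arc that points from a later vertex to an earlier one.
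Let $F_n$ have ones strictly below the diagonal and zeroes elsewhere.
The \emph{FAS-QAP for $A$} has the objective function
\[
\qap(A,F_n,\pi) ~=~ \sum_{i>j} a_{\pi(i)\pi(j)}.
\]

\begin{theorem}
\label{th:fas}
(\c{C}ela, Deineko \& Woeginger \cite[Theorem 4.4]{CDW})~
A matrix $A$ has a linearizable FAS-QAP if and only if it is a balanced 3-cycle matrix.
\end{theorem}
\proof
The case $n=1$ is trivial, so let $n\ge2$.
By Observation~\ref{ob:potential} we may work with condition (\ref{eq:potential}).

For the if part, (\ref{eq:potential}) says that the numbers $s_{uv}=a_{uv}-\gamma_u$ satisfy
$s_{uv}=s_{vu}$.
Every pair of vertices contributes one backward arc, and $i-1$ backward arcs leave position $i$.
Therefore
\begin{equation}
\label{eq:fas.if}
\qap(A,F_n,\pi) ~=~ \sum_{u>v}s_{uv} \,+\, \sum_{i=1}^n (i-1)\,\gamma_{\pi(i)}.
\end{equation}
The first sum is a constant $\sigma$, and so $c_{iu}=\sigma/n+(i-1)\gamma_u$ is a linearization.

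For the only if part, let $C$ be a linearization and let $u\ne v$.
Take any list that begins with $u,v$, and exchange these two vertices.
The backward arc $(v,u)$ is replaced by $(u,v)$, and all other backward arcs are kept.
The QAP cost and the LAP cost change by the same amount, so
\begin{equation}
\label{eq:fas.onlyif}
a_{uv}-a_{vu} ~=~ (c_{2u}-c_{1u})-(c_{2v}-c_{1v}).
\end{equation}
This is (\ref{eq:potential}) with $\gamma_u=c_{2u}-c_{1u}$.
\qed

\bigskip
By (\ref{eq:fas.if}), a linearizable instance is solved by sorting the vertices into non-increasing
order of $\gamma_u=a_{u1}-a_{1u}$.
The cut decomposition of \cite[Theorem 2.1]{CDW} can also be read off.
If $D_u$ is the adjacency matrix of the directed cut from $u$ to all other vertices, then
$A-\sum_u\gamma_uD_u$ is symmetric.

\section{The traveling salesman QAP}
\label{sec:tsp}
In the TSP, a list is charged the length of the closed tour that visits the vertices in the listed
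order.
Let $H_n$ be the adjacency matrix of the directed cycle $1\to2\to\cdots\to n\to1$.
The \emph{TSP-QAP for $A$} has the objective function
\[
\qap(A,H_n,\pi) ~=~ a_{\pi(1)\pi(2)}+\cdots+a_{\pi(n-1)\pi(n)}+a_{\pi(n)\pi(1)}.
\]

\begin{theorem}
\label{th:tsp}
(\c{C}ela, Deineko \& Woeginger \cite[Theorem 5.2]{CDW})~
A matrix $A$ has a linearizable TSP-QAP if and only if it is a weak sum matrix.
\end{theorem}
\proof
A constant cost $K$ is linearized by the matrix with all entries $K/n$.
For $n\le2$ there is only one tour, and both properties hold for every $A$.
So let $n\ge3$.
The diagonal of $A$ affects neither property, and we set it to zero.

For the if part, every tour leaves and enters each vertex once.
It therefore has the constant length $\sum_u(\alpha_u+\beta_u)$.

For the only if part, we compute the average matrix $M$ for positions $1$ and $2$.
The lists that begin with $u,v$ represent the tours through the arc $(u,v)$, each of them once.
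These tours avoid $(v,u)$, the other arcs out of $u$, and the other arcs into $v$.
Contracting $(u,v)$ turns them into all the tours on $n-1$ vertices, so each remaining arc lies on a
fraction $1/(n-2)$ of them.
Writing $r_u$ for the row sums, $s_v$ for the column sums, and $t$ for the total sum of $A$, we get
\begin{equation}
\label{eq:tsp}
m_{uv} ~=~ a_{uv}+\frac{t-r_u-s_v+a_{uv}-a_{vu}}{n-2}.
\end{equation}
By Lemma~\ref{le:average}, $M$ is a weak sum matrix.
Multiplying (\ref{eq:tsp}) by $n-2$ shows that $W=(n-1)A-A^T$ is one as well, and hence so is
$(n-1)W+W^T=n(n-2)A$.
\qed

\bigskip
In particular, if all tours have the same length, then $A$ is a weak sum matrix.
This is the theorem of Gabovich \cite{Ga} and Berenguer \cite{Be}.

\section{The general QAP}
\label{sec:general}
The proofs of the two theorems are now complete.
As a supplement, we apply Lemma~\ref{le:average} to an arbitrary instance.
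For a matrix $X$ we write $X^+=X+X^T$ and $X^-=X-X^T$.
The two conditions below correspond to the two non-linear components of the QAP objective that
are known from representation theory; see Barvinok \& Stephen \cite{BS} and also \cite{EHL1}.
The case of symmetric matrices is due to \cite{Bo,PK}.

\begin{theorem}
\label{th:general}
The QAP for $A$ and $B$ is linearizable if and only if each of the two pairs $\{A^+,B^+\}$ and
$\{A^-,B^-\}$ contains a weak sum matrix.
\end{theorem}
\proof
We first recall the folklore fact that a QAP is linearizable whenever one of its matrices is a weak sum
matrix.
If $a_{uv}=\alpha_u+\beta_v$ for $u\ne v$, then a linearization is given by
$c_{iu}=a_{uu}b_{ii}+\sum_{j\ne i}(\alpha_ub_{ij}+\beta_ub_{ji})$.
The case of $B$ follows from $\qap(A,B,\pi)=\qap(B,A,\pi^{-1})$ and
$\lap(C,\pi^{-1})=\lap(C^T,\pi)$.
This fact proves the if part, since
\[
4\,\qap(A,B,\pi) ~=~ \qap(A^+,B^+,\pi)+\qap(A^-,B^-,\pi).
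\]

For the only if part we may assume $n\ge3$.
Subtracting weak sum matrices from $A$ and $B$ affects neither linearizability nor the stated
condition.
So we may assume that $A$ and $B$ are orthogonal to all weak sum matrices, with respect to the inner
product $\sum_{i,j}x_{ij}y_{ij}$.
Their diagonals, row sums and column sums are then zero.

We compute the average matrix $M$ for positions $p\ne q$ from the terms $(i,j)$ in (\ref{eq:qap}).
The term $(p,q)$ contributes $b_{pq}a_{uv}$ to $m_{uv}$.
The terms $(p,j)$ with $j\ne p,q$ together contribute $(-b_{pq})(-a_{uv})/(n-2)$, and so do the terms
$(i,q)$ with $i\ne p,q$.
The transposed terms contribute the same expressions in $b_{qp}$ and $a_{vu}$.
Finally, the entries of $B$ outside the rows and columns $p,q$ sum to $b^+_{pq}$, and the entries of
$A$ outside the rows and columns $u,v$ sum to $a^+_{uv}$.
So the remaining terms contribute $\kappa\,b^+_{pq}a^+_{uv}$, where $\kappa=1/((n-2)(n-3))$ for
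$n\ge4$ and $\kappa=0$ for $n=3$.
With $\lambda=n/(n-2)$, this gives
\[
M ~=~ \lambda\,(b_{pq}A+b_{qp}A^T)+\kappa\,b^+_{pq}A^+.
\]
Thus $M$ is orthogonal to all weak sum matrices.
By Lemma~\ref{le:average} it is one of them, and so $M=0$.
Hence $M^+=(\lambda+2\kappa)\,b^+_{pq}A^+$ and $M^-=\lambda\,b^-_{pq}A^-$ vanish for all $p\ne q$.
It follows that each of the two pairs contains the zero matrix.
\qed

\section{Conclusion}
\label{sec:conclusion}
All our necessity proofs use the same feature of the LAP: the vertices in two fixed positions enter
the cost separately.
For the FAS, exchanging the first two vertices isolates $a_{uv}-a_{vu}$.
For the TSP, averaging over the other vertices isolates $(n-1)a_{uv}-a_{vu}$, up to a weak sum matrix.
It remains to be seen whether such arguments can also shorten the characterizations known for other
problems, such as the quadratic traveling salesman problem \cite{PWW}.

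\end{document}
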